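\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{An Elementary Proof of Noise-Induced Navigation\\ in Bounded Smooth Domains and Compact Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Elamvazhuthi: in a bounded connected domain with smooth reflecting boundary, a linear restoring drift and a noise of quadratic amplitude make an interior target asymptotically stable in the large. The original proof combines a recurrence criterion with existence and regularity theory for a mixed elliptic boundary value problem. We instead add up finitely many bump functions to obtain a global Lyapunov function. The theorem then follows from It\^o's formula and the supermartingale maximal inequality, for every positive gain and with an exponential, though not explicit, rate. The same proof applies to interior minimizers of smooth strongly convex functions and to fully actuated systems on connected compact manifolds without boundary. On such manifolds it also settles a case left open in the original paper, in which the control vector fields are bracket generating and have full rank at the target.
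\end{abstract}

\section{Introduction}

Steering a robot to a goal from every initial configuration is a basic task of motion planning, and topology limits what smooth deterministic feedback can achieve. Obstacles generally rule out global asymptotic stability \cite{KR}, and so does a configuration space that is a compact manifold \cite{BB}. Noise has been used to get around such obstructions in \cite{Nishimura,PR}. Recently, Elamvazhuthi \cite{E} showed that a very simple noisy feedback law, together with reflection at the boundary, works in every bounded connected smooth domain. That paper also treats strongly convex objectives and compact manifolds.

The proof in \cite{E} rests on a criterion of Khasminskii \cite{Kh}, which combines uniform local stability with recurrence. To obtain recurrence, it solves a mixed Dirichlet--Neumann problem, invokes regularity up to the boundary, and identifies the solution with a mean hitting time. The criterion is then carried over to reflected diffusions through the strong Markov property. In related stabilization problems, recurrence has also been derived from the support theorem for diffusions \cite{LAM}.

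In this note we prove the three theorems of \cite{E}, for the same feedback laws, without any of these tools. The only results from probability in the proof are It\^o's formula and the maximal inequality for nonnegative supermartingales. The rest is calculus, compactness and connectedness. Stability and almost sure convergence come from a single estimate, which also gives an exponential rate. By changing the shape of one bump function, we further prove the partially underactuated extension that is sketched and left open in \cite{E}.

The ideas we use have a long history. The interior bump is a variant of Hopf's barrier \cite{Hopf}. Chaining such bumps, so that each corrects the sign of another, is the method by which Demailly \cite{Demailly} and Napier and Ramachandran \cite{NR} construct strict subsolutions on noncompact manifolds. Theirs is the closest earlier argument that we know, and the interior step below adapts it. Making a weak Lyapunov function strict by adding auxiliary functions is familiar from Matrosov's method \cite{MMB}, and the final supermartingale step is classical \cite{Kushner,Kh}. A global exponential Lyapunov function for a different noise-assisted feedback, in quantum control, appears in \cite{CSR}. Our contribution is to fit these ideas to a degenerate equilibrium and a reflecting boundary. No result of the papers just cited is assumed.

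The Lyapunov function is assembled from three kinds of pieces: i) a bump centered at the target, where the drift supplies the right sign; ii) steep bumps on interior balls, where the noise supplies the right sign except near the center; iii) the square of a function that vanishes on the boundary. Every piece has zero gradient on the boundary, so reflection never enters the computation.

\section{Euclidean Domains with Boundary}

We work in the setting of \cite{E}. The set $\Gamma\subset\mathbb R^d$ is open, bounded and connected, its boundary is smooth with inward unit normal $n$, and $x_{eq}\in\Gamma$ is the target. By $C^k(\overline\Gamma)$ we mean restrictions of functions in $C^k(\mathbb R^d)$. For $A_i=\partial_{x_i}$ and controls $u_i,a_i\in C^\infty(\overline\Gamma)$, the state obeys the reflected Stratonovich equation
\begin{equation}\label{eq:sde}
\begin{aligned}
dX&=\sum_{i}u_i(X)A_i\,dt+\sum_i a_i(X)A_i\circ dW^i\\
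&\quad+n(X)\,d\varphi .
\end{aligned}
\end{equation}
Here $W$ is a standard Brownian motion in $\mathbb R^d$, and $X$ is continuous and adapted with values in $\overline\Gamma$. The continuous adapted process $\varphi$ starts at zero, is nondecreasing, and grows only while $X\in\partial\Gamma$. This equation is well posed \cite{LS}. We write $X^{s,x}$ for the solution that starts from $x$ at time $s$, and use the stability notions of \cite{Kh}.

\begin{definition}[Stability in probability]
The point $x_{eq}$ is \emph{stable in probability} if, for all $s\ge0$ and $\varepsilon>0$,
\[
\mathbb P\Big\{\sup_{t>s}|X^{s,x}(t)-x_{eq}|>\varepsilon\Big\}\to0
\quad\text{as }x\to x_{eq}.
\]
\end{definition}

\begin{definition}[Asymptotic stability in the large]
The point $x_{eq}$ is \emph{asymptotically stable in the large} if it is stable in probability and, for all $s$ and $x$, $X^{s,x}(t)\to x_{eq}$ almost surely as $t\to\infty$.
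\end{definition}

\begin{problem}
Choose smooth $u_i,a_i$ that make $x_{eq}$ asymptotically stable in the large for \eqref{eq:sde}.
\end{problem}

Since \eqref{eq:sde} is autonomous, it suffices to consider $X^x=X^{0,x}$. For a $C^2$ function $f$, put
\begin{align*}
Lf&=\sum_i u_iA_if+\frac12\sum_i a_iA_i(a_iA_if),\\
Q(f)&=\sum_i(a_iA_if)^2 .
\end{align*}
It\^o's formula reads
\begin{equation}\label{eq:ito}
df(X)=Lf\,dt+\sum_i a_iA_if\,dW^i+\nabla f\cdot n\,d\varphi,
\end{equation}
with the coefficients evaluated at $X$. The chain rule gives $L(\phi\circ\psi)=\phi'(\psi)L\psi+\frac12\phi''(\psi)Q(\psi)$. In particular, let $\psi$ be smooth, $\psi_+=\max(\psi,0)$ and $k\ge3$. Then $\psi_+^k$ is $C^2$, and
\begin{equation}\label{eq:power}
L(\psi_+^k)=k\,\psi_+^{k-2}\Big(\psi L\psi+\frac{k-1}{2}\,Q(\psi)\Big).
\end{equation}

Sets such as $\{f>0\}$ are taken inside the state space $\overline\Gamma$. We write $f\asymp g$ if $c_1g\le f\le c_2g$ on the whole state space for some constants $c_1,c_2>0$.

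\section{Analysis}

The next statement contains the main result of \cite{E}, which is Theorem~4 there.

\begin{theorem}\label{thm:main}
For every $\alpha>0$, the controls
\[
a_i(x)=|x-x_{eq}|^2,\qquad u_i(x)=-\alpha(x_i-x_{eq,i})
\]
make $x_{eq}$ asymptotically stable in the large for \eqref{eq:sde}. Moreover, there are $K,\lambda>0$ such that, for all $x\in\overline\Gamma$ and $\eta>0$,
\begin{equation}\label{eq:main}
\mathbb P\Big\{\sup_{t\ge0}e^{\lambda t}|X^x(t)-x_{eq}|^2>\eta\Big\}
\le\frac{K|x-x_{eq}|^2}{\eta}.
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $x_{eq}=0$, and let $V=|x|^2$. Then $LV=-2\alpha V+(d+2)V^2$ and $Q(f)=|x|^4|\nabla f|^2$. We use only the following two consequences.
\begin{itemize}
\item[(H1)] $V$ is smooth, $V\asymp|x|^2$, and $LV\le-cV$ near $0$ for some $c>0$.
\item[(H2)] $Q(f)(x)>0$ whenever $x\ne0$ and $\nabla f(x)\ne0$.
\end{itemize}

Call $f\in C^2(\overline\Gamma)$ \emph{flat} if $\nabla f=0$ on $\partial\Gamma\cup\{0\}$. Let $G$ be the union of the relatively open sets $\{Lf>0\}$, over all flat $f$ that satisfy $Lf\ge0$ on $\overline\Gamma$. If $C\subset G$ is compact, then:
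\begin{itemize}
\item[(a)] Some flat $F$ satisfies $LF\ge\mathbf 1_C$ on $\overline\Gamma$.
\item[(b)] If $f$ is flat and $Lf\ge0$ outside $C$, then $\{Lf>0\}\subset G$.
\end{itemize}
For (a), cover $C$ by finitely many of the sets that define $G$, add the corresponding functions, and rescale. For (b), let $N=\max|Lf|$ and note that $L(f+NF)\ge\max(Lf,0)$. The first three steps show that $G$ contains $\overline\Gamma\setminus\{0\}$.

\smallskip
\emph{Step 1: Near the target.}
By (H1), there is $\ell>0$ such that $\{V\le\ell\}$ lies in $\Gamma$ and $LV\le-cV$ on this set. The function $h=(\ell-V)_+^3$ is flat, and \eqref{eq:power} gives
\begin{equation}\label{eq:h}
Lh\ge3c\,(\ell-V)_+^2\,V\quad\text{on }\overline\Gamma .
\end{equation}
Hence $\{0<V<\ell\}\subset G$, and $G\cup\{0\}$ is relatively open.

\smallskip
\emph{Step 2: The interior.}
Let $z\in\Gamma\setminus\{0\}$ lie in the closure of $G$. Take $R>0$ with $\overline B(z,2R)\subset\Gamma\setminus\{0\}$, a point $y\in G$ with $|y-z|<R$, and a small closed ball $C\subset G$ centered at $y$. Put
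\[
\psi(x)=R^2-|x-y|^2 .
\]
The only critical point of $\psi$ is $y$. By (H2) and compactness, $Q(\psi)$ therefore has a positive lower bound on $\{\psi\ge0\}\setminus C$, while $\psi L\psi$ is bounded. So for large $k$, \eqref{eq:power} shows that the flat function $f=\psi_+^k$ has $Lf>0$ on $\{\psi>0\}\setminus C$ and $Lf=0$ on $\{\psi\le0\}$. By (b), $\{\psi>0\}\subset G$, and in particular $z\in G$. Thus $(G\cup\{0\})\cap\Gamma$ is open and closed in the connected set $\Gamma$, which gives $\Gamma\setminus\{0\}\subset G$.

\smallskip
\emph{Step 3: The boundary.}
Let $\rho$ be a smooth function that vanishes near $0$ and satisfies $\rho=0$ and $\nabla\rho\ne0$ on $\partial\Gamma$. The signed distance to $\partial\Gamma$ times a cutoff will do. Then $\rho^2$ is flat, and by (H2)
\[
L(\rho^2)=2\rho L\rho+Q(\rho)=Q(\rho)>0\quad\text{on }\partial\Gamma .
\]
The closure of $\{L(\rho^2)<0\}$ is therefore a compact subset of $\Gamma\setminus\{0\}\subset G$. By (b), $\partial\Gamma\subset G$.

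\smallskip
\emph{Step 4: The Lyapunov function.}
Take $F$ from (a) with $C=\{V\ge\ell/2\}$, and consider the flat function
\[
U=h(0)-h+\theta\,\big(F(0)-F\big).
\]
We have $h(0)-h\asymp V$, because $V$ is bounded and
\[
\ell^2\min(V,\ell)\le h(0)-h\le3\ell^2V .
\]
Since $\nabla F(0)=0$, Taylor's theorem bounds $|F(0)-F|$ by a multiple of $V$. We may thus fix $\theta>0$ so small that $U\asymp V$. By \eqref{eq:h} and (a), the function $-LU=Lh+\theta LF$ is at least $\frac34c\ell^2V$ where $V\le\ell/2$, and at least $\theta$ elsewhere. Hence, for some $\lambda>0$,
\[
U\asymp|x|^2\quad\text{and}\quad LU\le-\lambda U\quad\text{on }\overline\Gamma .
\]

Now apply \eqref{eq:ito} to $U$. The reflection term vanishes because $U$ is flat, and the stochastic integrals have bounded integrands. So $Y(t)=e^{\lambda t}U(X^x(t))$ is a continuous nonnegative supermartingale. Every such process obeys the maximal inequality $\mathbb P\{\sup_tY(t)>\eta\}\le\mathbb EY(0)/\eta$. As $U\asymp|x|^2$, this proves \eqref{eq:main}.

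Setting $\eta=\varepsilon^2$ in \eqref{eq:main} and letting $x\to0$ gives stability in probability. Letting $\eta\to\infty$ shows that $e^{\lambda t}|X^x(t)|^2$ is almost surely bounded, so $X^x(t)\to0$ almost surely.
\end{proof}

\paragraph{General potential functions}
Suppose that $V\in C^\infty(\overline\Gamma)$ vanishes at $x_{eq}$, is positive elsewhere, and has positive definite Hessian at $x_{eq}$. Put $r=|x-x_{eq}|$, so that $V\asymp r^2$. Let $u_i=-\alpha A_iV$ with $\alpha>0$. Let each $a_i$ be smooth, nonzero away from $x_{eq}$, and $O(r^2)$; the choice in \cite{E} is $a_i=2V$. Then (H2) holds. Both $A_ia_i$ and $A_iV$ are $O(r)$, so
\begin{equation}\label{eq:LV}
LV=-\alpha\sum_i(A_iV)^2+O(r^4).
\end{equation}
Near $x_{eq}$, the Hessian condition bounds $\sum_i(A_iV)^2=|\nabla V|^2$ below by a positive multiple of $r^2$. Thus (H1) holds too, and the proof above gives both conclusions of Theorem~\ref{thm:main} for these controls.

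\paragraph{Minimizing a strongly convex function}
A special case is \cite[Theorem~5]{E}, where the controller need not know the location of the target.

\begin{theorem}
Let $\Gamma$ be as above. Suppose that $V\in C^\infty(\mathbb R^d)$ satisfies $\nabla^2V\ge\mu I$ with $\mu>0$, and that its minimizer $x_*$ lies in $\Gamma$. For all $\alpha,\sigma>0$, the controls
\[
a_i=\sigma|\nabla V|^2,\qquad u_i=-\alpha\,\partial_{x_i}V
\]
make $x_*$ asymptotically stable in the large for \eqref{eq:sde}, and \eqref{eq:main} holds with $x_{eq}=x_*$ for some $K,\lambda>0$.
\end{theorem}

\begin{proof}
Smoothness and strong convexity give $|\nabla V|\asymp|x-x_*|$ on $\overline\Gamma$. Hence the preceding discussion applies to the potential $V-V(x_*)$ and these $a_i$.
\end{proof}

\section{Compact Manifolds}

Now let the state space be a connected compact smooth Riemannian manifold $M$ without boundary, of dimension $d$ and with distance $d_g$. Fix $x_{eq}\in M$ and smooth vector fields $A_1,\dots,A_m$. With $W$ a standard Brownian motion in $\mathbb R^m$, the system is
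\begin{equation}\label{eq:man}
dX=\sum_{i=1}^m(u_iA_i)(X)\,dt+\sum_{i=1}^m(a_iA_i)(X)\circ dW^i .
\end{equation}
For smooth controls it is well posed, and \eqref{eq:ito} holds without the reflection term \cite{IW}. We keep the definitions of $L$ and $Q$, so \eqref{eq:power} remains valid. In the stability definitions and in \eqref{eq:main}, distances are now measured by $d_g$.

Let $V\in C^\infty(M)$ vanish at $x_{eq}$, be positive elsewhere, and have positive definite Hessian at $x_{eq}$. One example is $\chi|x|^2+1-\chi$, where $x$ is a chart centered at $x_{eq}$ and $\chi\colon M\to[0,1]$ is a smooth cutoff supported in the chart and equal to $1$ near $x_{eq}$. As in \cite{E}, we take
\begin{equation}\label{eq:law}
u_i=-\alpha A_iV,\qquad a_i=2\sigma V,\qquad \alpha,\sigma>0 .
\end{equation}

\begin{assumption}\label{as:span}
At each $x\in M$, the vectors $A_1(x),\dots,A_m(x)$ span $T_xM$.
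\end{assumption}

The following result contains \cite[Theorem~9]{E}.

\begin{theorem}\label{thm:man}
Under Assumption~\ref{as:span}, the controls \eqref{eq:law} make $x_{eq}$ asymptotically stable in the large for \eqref{eq:man}, and \eqref{eq:main} holds on $M$ for some $K,\lambda>0$.
\end{theorem}

\begin{proof}
Read $x_{eq}$ for $0$ and $r=d_g(x,x_{eq})$ for $|x|$. The assumption gives (H2). Since the $A_i$ span the tangent space at $x_{eq}$, near that point $\sum_i(A_iV)^2$ is at least a positive multiple of $|\nabla V|^2$, and hence of $r^2$. So (H1) follows from \eqref{eq:LV} as before.

The proof of Theorem~\ref{thm:main} now applies. Step~2 is carried out in a chart around $z$ that avoids $x_{eq}$, with $\psi_+^k$ extended by zero. Step~3 is not needed.
\end{proof}

\noindent\textbf{Partial Underactuation}

On $M$, condition (H2) was used only in Step~2. If the ball in that step is replaced by a thin ellipsoid, noise in a single direction is enough to spread $G$ in that direction. This parallels the propagation of maxima for degenerate elliptic operators \cite{Nirenberg,Bony,Hill}.

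The fields $A_i$ are \emph{bracket generating} if they and their iterated Lie brackets span every tangent space. For the next result only, we use the Chow--Rashevskii theorem \cite[Ch.~5]{AS}: if smooth vector fields on a connected manifold are bracket generating, then any two points are joined by finitely many arcs of their integral curves, each run forward or backward.

\begin{theorem}
The conclusions of Theorem~\ref{thm:man} remain true if Assumption~\ref{as:span} is replaced by the following: the $A_i$ are bracket generating on $M$, and $A_1(x_{eq}),\dots,A_m(x_{eq})$ span $T_{x_{eq}}M$.
\end{theorem}

\begin{proof}
The verification of (H1) is unchanged, and so are (a), (b) and Step~1. In particular, $G_0=G\cup\{x_{eq}\}$ is open. Step~4 applies once we know that $G_0=M$. By the Chow--Rashevskii theorem, it suffices to show that an integral curve $\gamma\colon\mathbb R\to M$ of any $A_i$ that meets $G_0$ lies in $G_0$. For this we show that the open set $I=\gamma^{-1}(G_0)$ is closed.

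Let $t_0\in\overline I$ and $z=\gamma(t_0)$. If $z=x_{eq}$, then $t_0\in I$. If $A_i(z)=0$, then $\gamma$ is constant and again $t_0\in I$. Otherwise, choose flow-box coordinates $(v,w)\in\mathbb R\times\mathbb R^{d-1}$ centered at $z$, in which $A_i=\partial_v$. We may assume that the chart avoids $x_{eq}$ and contains $\{|v|\le2R,\ |w|\le R\}$ for some $R>0$.

Since $\gamma(t_0+v)=(v,0)$ for $|v|\le 2R$, some point $(v_0,0)$ with $|v_0|<R$ belongs to $G$. Choose $\delta\in(0,1)$ such that
\[
C=\{|v-v_0|\le\delta R,\ |w|\le\delta R\}\subset G,
\]
and put
\[
\psi=R^2-(v-v_0)^2-\delta^{-2}|w|^2 .
\]
The compact ellipsoid $\{\psi\ge0\}$ lies in the chart. At its points outside $C$ we have $|v-v_0|>\delta R$, so $Q(\psi)\ge4a_i^2(v-v_0)^2$ has a positive lower bound there. As in Step~2, applying (b) to $\psi_+^k$ with $k$ large gives $\{\psi>0\}\subset G$. Finally, $\psi(z)=R^2-v_0^2>0$, so $t_0\in I$.
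\end{proof}

\section{Conclusion}

In each setting above, the feedback law of \cite{E} admits a global $C^2$ Lyapunov function that is comparable to the squared distance from the target and is built from finitely many elementary pieces. This gives asymptotic stability in the large with an exponential rate, without a recurrence argument or a boundary value problem.

The constants $K$ and $\lambda$ come from compactness and depend on the geometry and the gains. The rate may be very small, which is consistent with the metastability seen in the simulations of \cite{E}. Estimating it in terms of the geometry is a natural next question. Our argument does not address systems that are underactuated at the target itself.

\section{AI Use}

This note, including its proofs, was produced by an AI model.

\end{document}
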